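# Which Links Must Be Fed Back in Two-User Erasure Interference Channels?

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the two-user erasure interference channel whose four links are independent i.i.d. Bernoulli($p$) processes, $0<p<1$. The receivers know all links, and each transmitter learns a fixed subset of them with unit delay. For each of the 256 choices of subsets and each $p$, we decide whether the capacity region equals the region with no channel state information at the transmitters (CSIT), equals the region with global delayed CSIT, or lies strictly between them. One link per transmitter, its own cross link, always gives the global region. Feedback is useless exactly when some transmitter learns neither of its outgoing links. The first statement strengthens one theorem of Vahid and Calderbank, and the second corrects another.

We also treat the case they left open, in which each transmitter learns every link except its own cross link. We determine its capacity region exactly for $p\le 1/2$, and to within $1/200$ bit per user for $p>1/2$.

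## I. Introduction

The two-user interference channel is the smallest network in which separate transmitter–receiver pairs compete for one medium [1]. Its erasure version, also called the binary fading model, isolates the effect of links that switch on and off at random. Receiver $i$ observes

$$Y_i[t]=G_{ii}[t]X_i[t]\oplus G_{\bar i i}[t]X_{\bar i}[t],\qquad i=1,2,\quad \bar i=3-i, \tag{1}$$

where all quantities lie in $\mathbb F_2$. Throughout this paper the gains are Bernoulli($p$), independent across links and time, and known to both receivers.

Vahid, Maddah-Ali and Avestimehr [2] found the capacity region when both transmitters learn all four gains with delay. Vahid and Calderbank [3] then asked how much of this knowledge is needed, and examined eight symmetric patterns of knowledge, called views. Their Theorem 2 states that the two outgoing links of each transmitter are as good as all four. Their Theorem 1 states that three other views are no better than no CSIT. One view, V.7, was left open.

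We consider all 256 views, symmetric or not, and make three contributions.

1. We find exactly which views attain the global region. The cross link of each transmitter suffices by itself, so no knowledge of the direct links is needed. For $p>p_0\approx0.245$ the cross links are also necessary.
2. We find exactly which views give no gain. The answer contradicts [3, Theorem 1]: acknowledgments of the direct links alone increase the sum capacity for every $0<p<1$.
3. We determine the capacity region of View V.7 for $p\le1/2$. For $p_0<p\le1/2$ it is a new polygon, strictly between the two known regions. For $p>1/2$ we determine it outside a small triangle at the symmetric point.

The converse rests on the fact that a transmitter which never learns its cross link cannot control which of its symbols interfere. The achievability proofs all use one block-Markov code, which reduces the problem to counting bits.

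Later work on this channel covers correlated links [4], [5] and receiver caches [6], with transmitters that know at least both outgoing links. Closest in spirit is the result of Lin, Wang and Vahid [7] that feedback from one receiver achieves the full-feedback capacity of the two-user erasure broadcast channel. Our Rules 1 and 2 adapt ideas from that setting to separate transmitters. The division into public and private bits goes back to [1]. Forwarding a description of past receptions in the next block and decoding backward is a known technique for channels with feedback [9], [10]. In the converse, Lemma 1 is the entropy leakage argument of [2] applied to a fictitious receiver, and Lemma 2 is a form of Shearer's inequality [11]. Related comparisons of erasure patterns appear in converses without CSIT [12].

Section II describes the model and Section III states the results. Sections IV and V develop the outer bounds and the code. Sections VI and VII prove the theorems. Section VIII discusses the conflict with [3] and the remaining cases, and Section IX concludes.

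## II. Problem Setting

The gain from transmitter $\mathsf{Tx}_i$ to receiver $\mathsf{Rx}_j$ in slot $t$ is $G_{ij}[t]$. We fix $0<p<1$ and put $q=1-p$. We write $G[t]$ for the four gains in slot $t$, and $G^t$ for all gains up to slot $t$. The *outgoing links* of $\mathsf{Tx}_i$ are its *direct link* $G_{ii}$ and its *cross link* $G_{i\bar i}$.

A *view* is a pair $\mathcal S=(\mathcal S_1,\mathcal S_2)$ of subsets of the four links. We say that $\mathsf{Tx}_i$ *learns* the links in $\mathcal S_i$. The messages $W_1,W_2$ are uniform, have rates $R_1,R_2$, and are independent of each other and of the gains. The symbol $X_i[t]$ is a function of $W_i$ and of the values of the links in $\mathcal S_i$ in slots $1,\dots,t-1$. Receiver $\mathsf{Rx}_i$ decodes $W_i$ from $(Y_i^n,G^n)$.

The capacity region $\mathcal C(\mathcal S)$ is the closure of the set of rate pairs achievable with vanishing average error probability. It is convex by time sharing.

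The views named in [3] are listed below. In each, $\mathcal S_2$ is obtained from $\mathcal S_1$ by exchanging the user indices.

| View | $\mathcal S_1$ | View | $\mathcal S_1$ | View | $\mathcal S_1$ |
|---|---|---|---|---|---|
| V.0 | none | V.3 | $G_{11},G_{22}$ | V.6 | $G_{11},G_{12},G_{21}$ |
| V.1 | $G_{11}$ | V.4 | $G_{11},G_{21}$ | V.7 | $G_{11},G_{21},G_{22}$ |
| V.2 | $G_{11},G_{12}$ | V.5 | $G_{11},G_{12},G_{22}$ | V.8 | all |

## III. Statement of the Main Results

### A. Benchmarks

By [2, Eq. (9) and Theorem 2], the regions with no CSIT and with global delayed CSIT are

$$\mathcal C(\mathrm{V.0})=\{0\le R_1,R_2\le p,\ \ R_1+R_2\le1-q^2\}, \tag{2}$$

$$\mathcal C(\mathrm{V.8})=\Big\{0\le R_i\le p,\ \ R_i+\frac{R_{\bar i}}{1+q}\le1-q^2,\ \ i=1,2\Big\}. \tag{3}$$

Every view satisfies $\mathcal C(\mathrm{V.0})\subseteq\mathcal C(\mathcal S)\subseteq\mathcal C(\mathrm{V.8})$.

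### B. Main Results

Define

$$\Delta=1+q+q^2,\qquad \kappa=\frac{1-q^2}{1-q^3}=\frac{1+q}{\Delta}. \tag{4}$$

Let $p_0=0.2451\ldots$ be the value of $p$ at which $q^2+q^3=1$. Then

$$\frac1{1+q}<\kappa<1,\qquad\text{and}\qquad \kappa\le q\iff p\le p_0. \tag{5}$$

**Theorem 1.** *Let $0<p<1$. Then $\mathcal C(\mathcal S)=\mathcal C(\mathrm{V.0})$ if and only if at least one transmitter learns neither of its outgoing links. For every other view, $\mathcal C(\mathcal S)$ contains the point*

$$R_1=R_2=\frac{1-q^2}{2}+\frac{p^2q}{4(1+q)}. \tag{6}$$

In particular, Views V.1, V.3 and V.4 are strictly better than no CSIT, contrary to [3, Theorem 1]. Section VIII gives a separate elementary counterexample.

**Theorem 2.** *Let $0<p<1$. Then $\mathcal C(\mathcal S)=\mathcal C(\mathrm{V.8})$ if and only if each transmitter satisfies at least one of the following conditions:*

*(i) it learns its own cross link;*

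*(ii) it learns both direct links, and $p\le p_0$.*

Views V.2, V.5 and V.6 satisfy (i), so Theorem 2 contains [3, Theorem 2]. Of the 256 views, 112 give no gain. The global region is attained by 64 views when $p>p_0$, and by 100 when $p\le p_0$.

The last theorem concerns the polygon

$$\mathcal R=\{0\le R_i\le p,\ \ R_i+p\kappa R_{\bar i}\le p(1+pq),\ \ i=1,2\}. \tag{7}$$

**Theorem 3.** *Suppose each transmitter learns both direct links but not its own cross link, as in Views V.3 and V.7.*

*(a) If $0<p\le1/2$, then $\mathcal C(\mathcal S)=\mathcal R$.*

*(b) If $1/2<p<1$, then*

$$\mathcal R\cap\Big\{R_1+R_2\le\frac{p(2+3q)}2\Big\}\ \subseteq\ \mathcal C(\mathcal S)\ \subseteq\ \mathcal R. \tag{8}$$

*Moreover, $\big((R_1-\frac1{200})^+,(R_2-\frac1{200})^+\big)\in\mathcal C(\mathcal S)$ for every $(R_1,R_2)\in\mathcal R$.*

**Remark 1.** For $p=1/2$, the region of View V.7 is given by $0\le R_i\le\frac12$ and $R_i+\frac37R_{\bar i}\le\frac58$. The theorems, together with Proposition 1 below, give the following values at $p=1/2$.

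| View | Symmetric capacity | Largest $R_2$ when $R_1=1/2$ |
|---|---|---|
| V.0 | $3/8$ | $1/4$ |
| V.1, V.4 | between $19/48$ and $7/16$ | $1/4$ |
| V.3, V.7 | $7/16$ | $7/24$ |
| Cross links only, V.2, V.5, V.6, V.8 | $9/20$ | $3/8$ |

## IV. Outer Bounds: Sampling by an Unobserved Link

All our converse statements follow from the next proposition and its mirror image, in which the users are exchanged.

**Proposition 1.** *Suppose $\mathsf{Tx}_2$ does not learn $G_{21}$, and let $(R_1,R_2)\in\mathcal C(\mathcal S)$. Then*

$$R_1\le p-p\,(\kappa R_2-pq). \tag{9}$$

*If $\mathsf{Tx}_2$ learns neither $G_{21}$ nor $G_{11}$, then*

$$R_1\le p-\frac{p^2}{1-pq}\,(R_2-pq). \tag{10}$$

*If $\mathsf{Tx}_2$ learns neither $G_{21}$ nor $G_{22}$, then*

$$R_1+R_2\le1-q^2. \tag{11}$$

Consider a sequence of codes with vanishing error probability. Let $\mathcal T_{ij}=\{t\le n:G_{ij}[t]=1\}$. Let $\mathcal K=\mathcal T_{21}\setminus\mathcal T_{11}$ be the set of slots in which $\mathsf{Rx}_1$ receives interference alone. For a set of slots $\mathcal A$ determined by $G^n$, write $X_2[\mathcal A]=(X_2[t])_{t\in\mathcal A}$ and

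$$h(\mathcal A)=H(X_2[\mathcal A]\mid G^n).$$

The function $h$ is monotone, and $h(\mathcal K)\le\mathbb E|\mathcal K|=pqn$.

Given $G^n$, the sequence $X_i^n$ is a function of $W_i$. Fano's inequality therefore gives, with $\epsilon_n\to0$,

$$n(R_2-\epsilon_n)\le I(W_2;Y_2^n\mid W_1,G^n)=h(\mathcal T_{22}), \tag{12}$$

$$n(R_1-\epsilon_n)\le I(W_1;Y_1^n\mid G^n)=H(Y_1^n\mid G^n)-h(\mathcal T_{21}). \tag{13}$$

The output $Y_1^n$ equals $X_2$ on $\mathcal K$ and is zero outside $\mathcal K\cup\mathcal T_{11}$. Hence $H(Y_1^n\mid G^n)\le pn+h(\mathcal K)$, and

$$n(R_1-\epsilon_n)\le pn-\big[h(\mathcal T_{21})-h(\mathcal K)\big]. \tag{14}$$

The next two lemmas bound the bracket from below.

**Lemma 1.** *For every view, $h(\mathcal T_{11}\cup\mathcal T_{21})\ge\kappa\,h(\mathcal T_{22})$.*

*Proof.* Suppose membership of $t$ in $\mathcal A$ is a fixed function of $G[t]$ and has probability $s$. The gains from slot $t$ onward are independent of $(X_2^t,G^{t-1})$. So the chain rule gives

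$$\frac{h(\mathcal A)}s=\sum_{t=1}^nH\big(X_2[t]\ \big|\ X_2[\mathcal A\cap\{1,\dots,t-1\}],\,G^{t-1}\big).$$

The right side cannot increase when $\mathcal A$ is enlarged. Therefore

$$\frac{h(\mathcal T_{11}\cup\mathcal T_{21})}{1-q^2}\ge\frac{h(\mathcal T_{11}\cup\mathcal T_{21}\cup\mathcal T_{22})}{1-q^3}\ge\frac{h(\mathcal T_{22})}{1-q^3}.\qquad\blacksquare$$

**Lemma 2.** *Let $\Gamma$ be a function of $G^n$ that determines $\mathcal K$, a set $\mathcal A\supseteq\mathcal T_{21}$, and all links that $\mathsf{Tx}_2$ learns. Suppose $\Pr(t\in\mathcal T_{21}\mid\Gamma)=\theta$ for every $t\in\mathcal A\setminus\mathcal K$. Then*

$$h(\mathcal T_{21})-h(\mathcal K)\ge\theta\,\big[h(\mathcal A)-h(\mathcal K)\big].$$

*Proof.* Fix the value of $\Gamma$. Then $\mathcal K$ and $\mathcal A$ are fixed, and $X_2^n$ is a fixed function of $W_2$. Its law is unchanged by conditioning on the rest of $G^n$.

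For $t\in\mathcal A\setminus\mathcal K$, let $a_t$ be the entropy of $X_2[t]$ given $X_2[\mathcal K]$ and $X_2[\mathcal A\cap\{1,\dots,t-1\}]$. For any fixed set $\mathcal T$ with $\mathcal K\subseteq\mathcal T\subseteq\mathcal A$, the chain rule and the fact that conditioning reduces entropy give

$$H(X_2[\mathcal T])-H(X_2[\mathcal K])\ge\sum_{t\in\mathcal T\setminus\mathcal K}a_t,$$

with equality when $\mathcal T=\mathcal A$. Average this over the conditional law of $\mathcal T=\mathcal T_{21}$. Each $a_t$ receives weight $\theta$. Averaging over $\Gamma$ completes the proof. $\blacksquare$

*Proof of Proposition 1.* Whenever Lemma 2 applies, (14) gives

$$n(R_1-\epsilon_n)\le pn-\theta\,[h(\mathcal A)-pqn]. \tag{15}$$

For (9), take $\Gamma=(G_{11}^n,G_{12}^n,G_{22}^n,\mathcal K)$ and $\mathcal A=\mathcal T_{11}\cup\mathcal K=\mathcal T_{11}\cup\mathcal T_{21}$. This $\Gamma$ says nothing about $G_{21}[t]$ for $t\in\mathcal T_{11}$, so $\theta=p$. Lemma 1 and (12) give $h(\mathcal A)\ge\kappa n(R_2-\epsilon_n)$. Substitute into (15) and let $n\to\infty$.

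For (10), take $\Gamma=(G_{12}^n,G_{22}^n,\mathcal K)$ and $\mathcal A=\{1,\dots,n\}$. A slot outside $\mathcal K$ lies in $\mathcal T_{21}$ with conditional probability $\theta=p^2/(1-pq)$. By (12), $h(\mathcal A)\ge n(R_2-\epsilon_n)$, and (15) gives the claim.

For (11), exchanging $G_{21}^n$ and $G_{22}^n$ preserves the law of $G^n$ and leaves $X_2^n$ unchanged. Hence $h(\mathcal T_{21})=h(\mathcal T_{22})$. Add (12) and (13), and use $H(Y_1^n\mid G^n)\le(1-q^2)n$. $\blacksquare$

## V. Inner Bounds: Making Bits Public After Transmission

Each transmitter sends individual bits and decides afterwards, from its CSIT, which of them both receivers should decode. Random combinations of those bits are added to its signal in the next block.

### A. Schedules

In a block of $n$ slots, each transmitter holds $2n$ labelled bits. A *schedule* tells it to *select* at most one bit in each slot. At the end of the block, the schedule marks some of its bits *public*, and the others are *private*. These decisions depend only on that transmitter's delayed CSIT for the block, and not on the values of the bits. Both receivers can therefore reproduce them.

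A bit of $\mathsf{Tx}_i$ is *heard* by $\mathsf{Rx}_j$ in slot $t$ if it is selected in that slot and $G_{ij}[t]=1$.

A schedule is *admissible* if the following always holds for $i=1,2$. Every private bit of $\mathsf{Tx}_i$ that $\mathsf{Rx}_i$ hears is heard in at least one slot in which $\mathsf{Rx}_i$ hears no private bit of $\mathsf{Tx}_{\bar i}$.

We count five kinds of bits of $\mathsf{Tx}_i$. We require each count, divided by $n$, to converge in probability to a constant:

- $f_i$: public bits;
- $r_i$: *delivered* bits, which are public or heard by $\mathsf{Rx}_i$;
- $\ell_i$: *leaked* bits, which are public or heard by $\mathsf{Rx}_{\bar i}$;
- $v_i$: private bits that are heard by $\mathsf{Rx}_{\bar i}$, but only in slots with $G_{\bar i\bar i}=1$;
- $z_i$: private bits that are heard by $\mathsf{Rx}_i$, but only in slots with $G_{\bar ii}=1$.

### B. Transmission Strategy

**Lemma 3.** *Suppose an admissible schedule for the view $\mathcal S$ satisfies, for $i=1,2$,*

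$$r_i+v_{\bar i}\le p, \tag{16a}$$

$$\ell_{\bar i}+z_i\le p, \tag{16b}$$

$$r_i+\ell_{\bar i}\le1-q^2. \tag{16c}$$

*Then $(r_1,r_2)\in\mathcal C(\mathcal S)$.*

*Proof.* Running the schedule for length $\lfloor(1-\eta)n\rfloor$ inside a block of length $n$ multiplies all limits by $1-\eta$. We may therefore assume that (16a)–(16c) are strict. Fix $\delta>0$ and an integer $B$. The code uses $B+1$ blocks. All matrices below are uniform over $\mathbb F_2$ and independent of each other, the messages and the gains.

**Encoding.** For block $k\le B$, $\mathsf{Tx}_i$ takes a vector $\mathbf m_i^k$ of $\lfloor n(r_i-\delta)^+\rfloor$ new message bits. Its $2n$ labelled bits are the entries of $\mathbf b_i^k=\mathbf A_i^k\mathbf m_i^k$, where $\mathbf A_i^k$ is a random matrix.

Let $\mathbf s_i^k\in\mathbb F_2^n$ list the bits selected in the slots of block $k$, with zero where none is selected. Let $\mathbf f_i^k$ be $\mathbf b_i^k$ with its private entries set to zero. Put $\mathbf f_i^0=0$ and $\mathbf s_i^{B+1}=0$. In block $k$, $\mathsf{Tx}_i$ sends

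$$\mathbf s_i^k\oplus\mathbf M_i^k\mathbf f_i^{k-1},$$

where $\mathbf M_i^k$ is a random $n\times2n$ matrix. This respects the delay, because the marks for block $k-1$ are known when block $k$ begins.

**Decoding the public bits.** By symmetry, consider $\mathsf{Rx}_1$. It processes the blocks in the order $k=B+1,\dots,1$. On reaching block $k$ it knows the public bits of both transmitters for that block, and it subtracts their contribution. What remains is

$$\mathbf D_1\mathbf M_1^k\mathbf f_1^{k-1}\oplus\mathbf D_2\mathbf M_2^k\mathbf f_2^{k-1}\oplus\mathbf u. \tag{17}$$

Here $\mathbf D_j$ is the diagonal matrix of the gains $G_{j1}$ in block $k$, and $\mathbf u$ is the contribution of the private bits.

Let $\mathcal E_j$ be the range of $\mathbf D_j$. For each private bit of $\mathsf{Tx}_j$, form the indicator vector of the slots in which $\mathsf{Rx}_1$ hears it. Let $\mathcal U_j\subseteq\mathcal E_j$ be the span of these vectors. Then $\mathbf u\in\mathcal U:=\mathcal U_1+\mathcal U_2$.

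The indicator vectors of one transmitter have disjoint supports. Hence, with probability tending to one and up to $o(n)$ terms,

$$\dim\mathcal U_1=n(r_1-f_1),\qquad\dim(\mathcal U_1\cap\mathcal E_2)=nz_1,$$

$$\dim\mathcal U_2=n(\ell_2-f_2),\qquad\dim(\mathcal U_2\cap\mathcal E_1)=nv_2.$$

In block $B+1$ these dimensions are zero, which only helps. In the same sense, $\dim\mathcal E_j=np$ and $\dim(\mathcal E_1+\mathcal E_2)=n(1-q^2)$. Since $\mathcal U_j\subseteq\mathcal E_j$, we also have

$$\mathcal U\cap\mathcal E_j=\mathcal U_j+(\mathcal U_{\bar j}\cap\mathcal E_j).$$

The vector (17) determines $(\mathbf f_1^{k-1},\mathbf f_2^{k-1})$ unless some nonzero pair $(\mathbf d_1,\mathbf d_2)$, supported on the public positions of block $k-1$, satisfies

$$\mathbf D_1\mathbf M_1^k\mathbf d_1\oplus\mathbf D_2\mathbf M_2^k\mathbf d_2\in\mathcal U.$$

Condition on all gains. The left side is uniform on $\mathcal E_1$ if only $\mathbf d_1$ is nonzero, on $\mathcal E_2$ if only $\mathbf d_2$ is nonzero, and on $\mathcal E_1+\mathcal E_2$ otherwise. Up to factors $2^{o(n)}$, the three cases contain at most $2^{nf_1}$, $2^{nf_2}$ and $2^{n(f_1+f_2)}$ pairs. A uniform vector in a space $\mathcal E$ lies in $\mathcal U$ with probability $2^{\dim(\mathcal U\cap\mathcal E)-\dim\mathcal E}$. For typical gains, the failure probability is thus at most

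$$2^{n(r_1+v_2-p)+o(n)}+2^{n(\ell_2+z_1-p)+o(n)}+2^{n(r_1+\ell_2-1+q^2)+o(n)},$$

which tends to zero.

**Decoding the message.** The receiver now knows all public bits, and hence knows $\mathbf u$ in every block. By admissibility, each private bit of $\mathsf{Tx}_1$ that it heard is a coordinate of $\mathbf u$. So it knows $nr_1-o(n)$ entries of each $\mathbf b_1^k$.

The positions of these entries depend only on the gains. The corresponding rows of $\mathbf A_1^k$ therefore have full column rank except with probability $2^{-\delta n+o(n)}$, and they determine $\mathbf m_1^k$.

For fixed $B$, the total error probability averaged over the matrices tends to zero. Some fixed choice of matrices does at least as well. The rates approach $(r_i-\delta)^+B/(B+1)$. Let $B\to\infty$ and $\delta\to0$. $\blacksquare$

### C. Coding Opportunities

We assemble schedules from the following rules for $\mathsf{Tx}_i$.

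**Rule 1 (direct link).** Select a bit repeatedly until a slot has $G_{ii}=1$. Keep it private and move to the next bit.

**Rule 2 (cross link).** Select a new bit in every slot. Make it public if and only if $G_{i\bar i}=1$ in that slot.

**Rule 3 (both direct links).** Select a bit repeatedly until a slot has at least one direct link on. Make it public if and only if $G_{\bar i\bar i}=1$ in that slot. Then move to the next bit.

The table gives the expected number of slots and the expected counts per delivered bit. Rule 4 is defined and analyzed in Section VII.

| Rule | Slots | $\ell$ | $v$ | $z$ |
|---|---|---|---|---|
| 1 | $1/p$ | $1/(1+q)$ | at most $1/(1+q)$ | $p$ |
| 2 | $1/(1-q^2)$ | $1/(1+q)$ | $0$ | $pq/(1+q)$ |
| 3 | $1/(1-q^2)$ | $\kappa$ | $0$ | $pq/(1+q)$ |
| 4 | $\tau$, see (18) | $\kappa-pq/\Delta$ | $p^2/\Delta$ | $p/(1+q)$ |

Under Rule 1, a bit is not leaked with probability $\sum_{j\ge0}q^{2j}pq=q/(1+q)$. Every bit counted in $v$ is leaked. The intended receiver hears the bit exactly once, and $G_{\bar ii}=1$ in that slot with probability $p$.

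Under Rule 2, a bit is delivered with probability $1-q^2$, leaked with probability $p$, and counted in $z$ with probability $p^2q$. Dividing by $1-q^2$ gives the second row.

Under Rule 3, every bit is delivered. It is private with probability $pq/(1-q^2)=q/(1+q)$, and multiplying by $p$ gives $z$. It is not leaked with probability $\sum_{j\ge0}q^{3j}pq^2=q^2/\Delta=1-\kappa$.

Under Rules 2 and 3, $\mathsf{Rx}_{\bar i}$ never hears a private bit of $\mathsf{Tx}_i$ in a slot with $G_{\bar i\bar i}=1$. Hence $v=0$. For the same reason, **the schedule is admissible when each transmitter uses Rule 2 or Rule 3, even in the same slots.**

To run a rule *at rate $x$* means to use it on a fixed segment whose length is $nx$ times its entry in the "Slots" column. Bits still in progress at the end of a segment are made public, which changes each count by at most one. By the renewal–reward theorem, the segment contributes $x$ to $r_i$ and $x$ times the table entries to $\ell_i,v_i,z_i$. The public count converges for the same reason. Contributions of different segments add.

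Finally, $\mathsf{Tx}_i$ may mark $cn$ bits public without ever selecting them, where $0\le c\le1$. These *extra public bits* use no slots and add $c$ to each of $f_i,r_i,\ell_i$.

## VI. Proof of Theorems 1 and 2: Classifying the Views

### A. Proof of Theorem 1

If some transmitter learns neither outgoing link, then (11) or its mirror image holds. Together with $R_i\le p$, this gives $\mathcal C(\mathcal S)=\mathcal C(\mathrm{V.0})$.

Otherwise each transmitter can use Rule 1 or Rule 2. Let each run its rule at rate $x=p^2/2$. This takes at most a fraction $p/2$ of the block, so the two transmitters can use disjoint segments. The schedule is then admissible. Each transmitter also adds extra public bits at rate

$$c=\frac12\Big(1-q^2-x-\frac x{1+q}\Big),$$

which is nonnegative because $2x\le1-q^2$. With $g=\frac{qx}{2(1+q)}$, we obtain

$$r_i=\frac{1-q^2}2+g,\qquad\ell_i=\frac{1-q^2}2-g.$$

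Thus (16c) holds with equality. Since $p=\frac{1-q^2}2+x$, condition (16a) follows from $g+\frac x{1+q}\le x$, and (16b) follows from $z_i\le x$. Lemma 3 gives the point (6), which lies outside (2). $\blacksquare$

### B. Proof of Theorem 2

*Sufficiency.* Suppose first that both transmitters learn their cross links, and let $(R_1,R_2)\in\mathcal C(\mathrm{V.8})$. Let $\mathsf{Tx}_i$ run Rule 2 at rate $R_i$, starting in the first slot. This fits in the block because $R_i\le p\le1-q^2$. Conditions (16a) and (16c) are exactly the inequalities in (3). Condition (16b) holds because

$$\frac{R_{\bar i}+pqR_i}{1+q}\le p\,\frac{1+pq}{1+q}\le p.$$

In the remaining case, $p\le p_0$ and each transmitter can use Rule 2 or Rule 3. Run both at rate $p$. By (5), $\ell_i\le\kappa p\le pq$. Also $v_i=0$ and $z_i\le p^2$. Conditions (16a)–(16c) follow, so $\mathcal C(\mathcal S)$ contains $[0,p]^2\supseteq\mathcal C(\mathrm{V.8})$.

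*Necessity.* Let $\rho=\min\{p,\,pq(1+q)\}$. Then $(p,\rho)\in\mathcal C(\mathrm{V.8})$, because

$$\rho+\frac p{1+q}\le p+\frac\rho{1+q}\le1-q^2.$$

Suppose that a transmitter, say $\mathsf{Tx}_2$, satisfies neither (i) nor (ii). Let $(p,R_2)\in\mathcal C(\mathcal S)$.

If $\mathsf{Tx}_2$ misses one of the direct links, then (10) or (11) gives $R_2\le pq<\rho$. Otherwise $p>p_0$, and (9) gives $R_2\le pq/\kappa$. By (5), $\kappa$ then exceeds both $q$ and $1/(1+q)$, so again $R_2<\rho$. Hence $(p,\rho)\notin\mathcal C(\mathcal S)$. $\blacksquare$

## VII. Proof of Theorem 3: Pairing Retransmissions with New Bits

The inclusion $\mathcal C(\mathcal S)\subseteq\mathcal R$ follows for all $p$ from (9), its mirror image, and $R_i\le p$. For $p\le p_0$, Section VI-B shows that $[0,p]^2$ is achievable, which proves the theorem in that range.

Assume now that $p>p_0$. Apart from its vertices on the axes, $\mathcal R$ has the vertices $(p,pq/\kappa)$, $(pq/\kappa,p)$ and $(R^*,R^*)$, where

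$$R^*=\frac{p(1+pq)}{1+p\kappa}=\frac{p\Delta(1+pq)}{2+q}.$$

Appendix A achieves the first two. This section achieves the third for $p\le1/2$. Appendix B treats $p>1/2$.

### A. A Joint Rule

Rule 3 makes a bit public whenever it might have collided with the other user's signal. At the symmetric point this leaks too much. Both transmitters learn the direct links, so they can agree on which of two simultaneously selected bits stays private.

**Rule 4.** The transmitters work in cycles and take turns leading. A cycle led by $\mathsf{Tx}_1$ has two phases.

- **Phase 1.** For one slot, $\mathsf{Tx}_1$ selects a new bit $a$ and $\mathsf{Tx}_2$ selects nothing. If $G_{11}=1$, then $a$ is private and the cycle ends.
- **Phase 2.** Otherwise $\mathsf{Tx}_2$ takes a new bit $b$. The transmitters select $a$ and $b$ until a slot has at least one direct link on. If $G_{22}=1$ in that slot, then $a$ is public and $b$ is private. If not, then $a$ is private and $b$ is public.

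A cycle led by $\mathsf{Tx}_2$ is the mirror image. Every bit is delivered. Two private bits are never selected in the same slot, so the rule is admissible. We now verify its row in the table.

*The bit $b$.* It is private with probability $p/(1-q^2)=1/(1+q)$. Let $E_b$ be the event that $b$ is private and $\mathsf{Rx}_1$ does not hear it before the last slot. Then

$$\Pr(E_b)=\sum_{j\ge0}q^{3j}p=\frac1\Delta.$$

Outside $E_b$, the bit is public or is heard by $\mathsf{Rx}_1$ in a slot with $G_{11}=0$. It is then leaked and not counted in $v$. Given $E_b$, the pair $(G_{11},G_{21})$ in the last slot still consists of independent Bernoulli($p$) variables. So $b$ is not leaked with probability $q/\Delta$, and it is counted in $v$ with probability $p^2/\Delta$.

*The bit $a$.* It is private with probability $p+q\cdot\frac q{1+q}=1/(1+q)$. Let $E_a$ be the event that $a$ is private and $\mathsf{Rx}_2$ does not hear it in Phase 2. Then

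$$\Pr(E_a)=p+q\sum_{j\ge0}q^{3j}pq^2=p+\frac{q^3}\Delta=\frac1\Delta.$$

If $a$ is private, then $G_{22}=0$ throughout Phase 2. So outside $E_a$ the bit is leaked and not counted in $v$. The event $E_a$ is independent of $(G_{12},G_{22})$ in Phase 1. So $a$, too, is not leaked with probability $q/\Delta$ and is counted in $v$ with probability $p^2/\Delta$.

Each bit is therefore leaked with probability

$$1-\frac q\Delta=\frac{1+q^2}\Delta=\kappa-\frac{pq}\Delta.$$

A private bit is heard exactly once by its own receiver, and the rule does not depend on the cross links. This gives the entry $p/(1+q)$ for $z$.

*Duration.* A cycle has mean length $1+\frac q{1-q^2}=\frac{1+pq}{1-q^2}$. Two consecutive cycles deliver $1+q$ bits of each user on average. Running the rule at rate $x$ for both users thus takes $\tau xn$ slots, where

$$\tau=\frac{2(1+pq)}{p(1+q)^2}\ge\frac1{1-q^2}. \tag{18}$$

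Direct expansion gives

$$\Delta(1+pq)=(1+q)^2-q^4,\qquad\text{and hence}\qquad\tau\cdot\frac{p\Delta}2<1. \tag{19}$$

### B. The Symmetric Point for $p_0<p\le1/2$

Both transmitters run Rule 4 at rate $x$, and then simultaneously run Rule 3 at rate $y$, where

$$x=\frac{\Delta(1-q^2-q^3)}{2+q},\qquad y=\frac{\Delta q^2(2q-1)}{2+q}.$$

Here $x>0$ because $p>p_0$, and $y\ge0$ because $p\le1/2$. Since $1-2q^2+q^3=p(1+pq)$, we have $r_i=x+y=R^*$.

For $p\le1/2$ we have $2(1+pq)\le2+q$, so $R^*\le p\Delta/2$. By (18) and (19), the two segments occupy at most a fraction $\tau R^*<1$ of the block.

We check the conditions of Lemma 3. First, $v_i=p^2x/\Delta$, and (19) gives

$$R^*+v_i=\frac p{2+q}\Big[(1+q)^2-q^4+(1-q)(1-q^2-q^3)\Big]=p.$$

This is (16a). Next, $\ell_i=\kappa R^*-\frac qpv_i=\kappa R^*-\frac qp(p-R^*)$, so

$$R^*+\ell_i=\frac{1+p\kappa}p\,R^*-q=1+pq-q=1-q^2.$$

This is (16c). Finally, $z_i\le\frac p{1+q}R^*$. Also $R^*\ge(1-q^2)/2$, because $\mathcal R\supseteq\mathcal C(\mathrm{V.0})$. Hence

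$$\ell_{\bar i}+z_i\le1-q^2-\frac{2q}{1+q}R^*\le1-q^2-pq=p. \tag{20}$$

This is (16b), so $(R^*,R^*)\in\mathcal C(\mathcal S)$. With Appendix A and convexity, part (a) follows. $\blacksquare$

## VIII. Discussion

### A. A Direct Counterexample for View V.1

Since Theorem 1 contradicts a published statement, we give a check that does not use Lemma 3. Let each transmitter send the bits of a random linear erasure code, repeating each bit until its direct link is on. Nothing is superposed.

Receiver $\mathsf{Rx}_1$ hears each bit of $\mathsf{Tx}_1$ once. It loses that bit only if it collides with a bit of $\mathsf{Tx}_2$ that $\mathsf{Rx}_1$ never hears alone. A bit of $\mathsf{Tx}_2$ lasts $k$ slots with probability $pq^{k-1}$. The expected number of losses it causes is therefore

$$\sum_{k\ge1}pq^{k-1}\cdot k\,p^2(1-pq)^{k-1}=\frac p{(1+q^2)^2}.$$

Each transmitter sends $pn+o(n)$ bits, and the lost positions depend only on the gains. So each user achieves $p-p^2/(1+q^2)^2$. At $p=1/4$ the sum rate is $0.4488$, whereas the no-CSIT sum capacity is $0.4375$.

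The proof in [3, Section IV] passes to a channel with $G_{12}=G_{11}$ and $G_{21}=G_{22}$. This preserves the law of the two links entering each receiver. It does not preserve their joint law with the inputs, because $X_1^n$ depends on $G_{11}^n$. In the example, a fraction $1/(1+q)$ of the bits of $\mathsf{Tx}_1$ reach $\mathsf{Rx}_2$ in the true channel, while all of them do in the modified one. The general difficulty of such arguments under feedback is noted in [8, Remark 3.1].

### B. What Remains Open

Theorem 3 does not determine the region of Views V.3 and V.7 near the symmetric point when $p>1/2$.

For Views V.1 and V.4, the region is strictly between the two benchmarks for every $0<p<1$. By (10), it keeps the no-CSIT corner point $(p,pq)$. We do not determine its full boundary, nor that of the asymmetric intermediate views not covered by Theorem 3.

## IX. Conclusion and Future Directions

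For independent, identically distributed links and fully informed receivers, we classified every local view of delayed CSIT against the two benchmarks. Some gain is available exactly when each transmitter learns an outgoing link. The cross links alone give the whole gain, and for $p>p_0$ nothing can replace them. When they are the only links missing, the capacity region is the polygon (7) for $p\le1/2$.

Natural next steps are to close the gap in (8), to find the region with direct-link acknowledgments only, and to allow receivers that know only their incoming links.

## Appendix A: The Corner Point $(p,pq/\kappa)$

Let $p_0<p<1$, so that $q<\kappa<1$. Both transmitters run Rule 3 from the first slot, at rates $r_1=p$ and $r_2=pq/\kappa<p$. Both segments fit in the block, and (16a) holds because $v_i=0$.

For $i=1$ we have $\ell_2=pq$. Thus (16c) holds with equality, and (16b) follows from $z_1\le p^2$.

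For $i=2$, condition (16c) reads $q/\kappa+\kappa\le1+q$. This is equivalent to $(\kappa-q)(1-\kappa)\ge0$, which holds. Condition (16b) reads

$$\kappa p+\frac{p^2q^2}{(1+q)\kappa}\le p.$$

Since $1-\kappa=q^2/\Delta$, this is equivalent to $p\le\kappa^2$. It holds because $\Delta\ge2q$ gives

$$\kappa^2\ge1-\frac{2q^2}\Delta\ge1-q.$$

Lemma 3 gives the corner point. Its mirror image follows by symmetry. $\blacksquare$

## Appendix B: Transmission Strategy for $1/2<p<1$

Run Rule 4 at rate $x=p\Delta/2$, which fits in the block by (19). Let $\mathsf{Tx}_1$ add extra public bits at rate $c=pq(1-2q)/2>0$. Then

$$r_1=x+c=p-\frac{p^3}2,\qquad r_2=x,\qquad v_1=v_2=\frac{p^3}2,$$

$$\ell_2=\frac{p(1+q^2)}2,\qquad\ell_1=\ell_2+c,\qquad z_1=z_2=\frac{px}{1+q}.$$

Condition (16a) holds because $r_2\le r_1=p-v_2$. Condition (16c) holds because $r_1+\ell_2=r_2+\ell_1=1-q^2$. Consequently $\ell_{\bar i}\le1-q^2-x$. Since $x\ge(1-q^2)/2$, the calculation (20) with $x$ in place of $R^*$ gives (16b). Hence $(r_1,r_2)\in\mathcal C(\mathcal S)$.

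This point satisfies $r_2\le r_1\le p$ and

$$r_1+p\kappa r_2=p(1+pq),\qquad r_1+r_2=\frac{p(2+3q)}2.$$

So it is the point where the sum-rate line in (8) meets the edge of $\mathcal R$ between $(p,pq/\kappa)$ and $(R^*,R^*)$. The vertices of the inner region in (8) are this point, $(p,pq/\kappa)$, $(p,0)$, their mirror images, and the origin. All are achievable, which proves (8).

The largest sum rate in $\mathcal R$ is $2R^*$. By (19),

$$R^*-\frac{p(2+3q)}4=\frac14\cdot\frac{q(1-q)}{2+q}\cdot q(1-4q^2).$$

On $0<q<1/2$, the factor $q(1-q)/(2+q)$ has maximum $5-2\sqrt6<0.102$, attained at $q=\sqrt6-2$. The factor $q(1-4q^2)$ has maximum $1/\sqrt{27}<0.193$, attained at $q=1/\sqrt{12}$. The difference above is therefore less than $1/200$.

Now take a point of $\mathcal R$ and lower each coordinate by $1/200$, stopping at zero. If a coordinate reaches zero, the new point lies in $\mathcal C(\mathrm{V.0})$. Otherwise it lies in the inner region of (8). This completes the proof of Theorem 3(b). $\blacksquare$
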